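# A Memory–Sample Tradeoff for Approximate Quantum State Identity Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the approximate quantum state identity problem, one receives copies of $n$ unknown pure states of dimension $d$ and must decide whether all pairwise fidelities are at least $1-\varepsilon$ or one of them is at most $\varepsilon$. For fixed $\varepsilon<1/4$, Hung and Tsai solve it with $O(\log n)$ copies of each state, by an algorithm that needs to store only one copy at a time. They ask whether comparable algorithms exist for all $\varepsilon<1/2$.

We show that no algorithm for the full range is comparable in both copies and quantum memory. For fixed $\varepsilon\in(9/25,1/2)$ and $d\ge n^{13}$, every bounded-error algorithm that requests $T$ copies in total, one at a time, and keeps $S$ qubits between requests satisfies $T^2(S+1)=\Omega(n^3)$. Classical memory and classical adaptivity are unrestricted.

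We also give an algorithm, for every fixed $\varepsilon<1/2$ and every $d$, that has room for $s$ copies and uses $\tilde O(\sqrt{n/s})$ copies of each state, where $\mathrm{polylog}(n)\le s\le n$. It obtains a Grover-type speedup from copies alone. Where both results apply, they match up to polylogarithmic factors.

## 1 Introduction

Testing whether $n$ unknown states coincide was studied by Kada, Nishimura, and Yamakami [14] under the promise that any two are identical or orthogonal. Buhrman, Grinko, Verduyn Lunel, and Weggemans [6] proposed relaxing both sides of this promise. Hung and Tsai [12] formalized the relaxation as follows.

**Definition 1.1** ($\mathrm{QSI}_n^\varepsilon$)**.** Let $n,d\ge2$ and $\varepsilon\in[0,1/2)$. The input consists of copies of pure states $\psi_1,\dots,\psi_n\in\mathbb C^d$, with fidelities $F_{ij}=|\langle\psi_i|\psi_j\rangle|^2$.

- **Yes instance:** $F_{ij}\ge1-\varepsilon$ for all $i,j$.
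- **No instance:** $F_{ab}\le\varepsilon$ for some $a,b$.

An algorithm has error $\delta$ if it accepts every yes instance, and rejects every no instance, with probability at least $1-\delta$.

For fixed $\varepsilon\in(0,1/4)$ and constant error, Hung and Tsai prove that $\Theta(\log n)$ copies of each state are necessary and sufficient. Their first algorithm consists of swap tests on random pairs. They leave the range $\varepsilon\ge1/4$ open and expect the restriction not to be inherent. Senge [18, §10.30.43] has since reported that quantum threshold search gives $O(\log(n/\delta)/(1-2\varepsilon)^2)$ copies for all $\varepsilon<1/2$.

These two solutions need very different hardware. Swap tests can be run one after another with a single stored copy. Threshold search acts jointly on copies of all $n$ states. We ask whether this growth in memory is necessary.

**Definition 1.2** (Bounded quantum memory)**.** An algorithm with *$S$ qubits of memory* holds an $S$-qubit system and a classical transcript $\tau$ of unlimited length. In each step it requests an index $i(\tau)$ and receives one copy of $\psi_{i(\tau)}$. It then applies an arbitrary quantum instrument, depending on $\tau$, to the memory and the copy. The instrument outputs the new memory and a discrete outcome, which is appended to $\tau$. The answer is a function of the final transcript.

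The memory may stay coherent during the entire execution. A *register* is a group of $\lceil\log_2d\rceil$ qubits, enough for one copy. We write $T$ for the worst-case total number of requests.

### 1.1 Our results

We determine the tradeoff between memory and copies, up to polylogarithmic factors, when $\varepsilon>9/25$ and the dimension is large. The notation $\tilde O,\tilde\Theta$ hides powers of $\log n$.

#### 1.1.1 An algorithm with small memory

**Theorem 1.3** (Summary of Section 3.4)**.** Let $\varepsilon\in[0,1/2)$, $\delta\in(0,1)$, and $B\in[n]$. In every dimension, $\mathrm{QSI}_n^\varepsilon$ can be solved with error $\delta$ using $\lambda B$ registers of memory and
$$\lambda\sqrt{n/B}\,\log(2/\delta)$$
copies of each state, where $\lambda$ is a fixed polynomial in $\log n$ and $1/(1-2\varepsilon)$.

Storing $B$ states at a time and streaming the others past them takes $n/B$ passes over the input. For classical data, one pass implements an oracle query, so Grover search saves a square root (see, e.g., [17]). For copies of unknown states, the generic simulation of $Q$ reflections costs order $Q^2$ copies [15, 16], which cancels the saving.

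Our algorithm instead loads each state into memory with a small amplitude in every round. It replaces the loaded copies by forgeries, so that the discarded systems reveal little about what was loaded. It then compares the loaded states with the other inputs and throws away those that have no distant partner. A state with a distant partner is kept, and its amplitudes from successive rounds add coherently.

#### 1.1.2 Sample complexity lower bound

**Theorem 1.4** (Informal statement of Theorem 4.6)**.** Fix $\varepsilon\in(9/25,1/2)$ and let $d\ge n^{13}$. Every algorithm with $S$ qubits of memory that solves $\mathrm{QSI}_n^\varepsilon$ with error $1/3$ satisfies
$$T^2(S+1)=\Omega(n^3).$$
With $s\ge1$ registers of memory, it satisfies $T/n=\Omega\big(\sqrt{n/(s\log n)}\big)$.

For such $\varepsilon$ and $d$, constant error, and $\lambda\le s\le n$, the optimal number of copies per state is therefore $\tilde\Theta(\sqrt{n/s})$. In particular, polylogarithmically many copies per state require $n/\mathrm{polylog}(n)$ registers. This holds already for states on $O(\log n)$ qubits.

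The hard states share a common component and have independent random tails. In the no case, two tails are opposite. We prove that resampling a uniformly chosen input state, at any given time, changes the acceptance probability by $O(\sqrt{(S+1)/n})$ on average. A hybrid argument then bounds the advantage in detecting the opposite tails by $O(T/n)$ times this quantity.

| Result | Range | Memory in registers | Copies per state |
|---|---|---|---|
| Random matching [12] | $0<\varepsilon<1/4$ | $1$ | $O(\log n)$ |
| Threshold search [18] | $\varepsilon<1/2$ | unrestricted | $O(\log n)$ |
| Theorem 1.3 | $\varepsilon<1/2$ | $\lambda\le s\le n$ | $\tilde O(\sqrt{n/s})$ |
| Lower bound of [12] | $0<\varepsilon<1/4$ | unrestricted | $\Omega(\log n)$ |
| Theorem 1.4 | $9/25<\varepsilon<1/2$, $d\ge n^{13}$ | $s\ge1$ | $\Omega(\sqrt{n/(s\log n)})$ |

*Table 1. Bounds for fixed $\varepsilon$ and error $1/3$.*

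### 1.2 Discussion

Lower bounds for bounded quantum memory were developed in [7, 8]. Arunachalam and Schatzki [3] proved bounds for stabilizer and purity testing with a memory that stays coherent throughout; see [19] for property estimation in that model. The bounds of [3, 7, 8] concern memories smaller than one copy. Ours remains nontrivial for memories holding almost $n$ copies.

Our hard instance combines two earlier ideas. Nearly orthogonal vectors with one antipodal pair underlie the streaming lower bound for Euclidean diameter [1]. Correlated and independent random states are hard to tell apart without quantum communication [2]. The square root in our bound arises much as in the hybrid argument of [4].

Our results have several limitations.

- We do not claim that the algorithm is optimal for $\varepsilon\le9/25$.
- The algorithm needs polylogarithmically many registers even when $B=1$.
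- The exponent $13$ is not optimized. Some assumption on $d$ is needed, since for constant $d$ tomography uses $O(\log n)$ copies per state and no quantum memory.
- We derive a depth lower bound for circuits on a line (Corollary 4.7), but none for arbitrary connectivity.

## 2 Preliminaries

Logarithms without a base are natural, and $[n]=\{1,\dots,n\}$. We often write $\psi$ for the vector $|\psi\rangle$.

### 2.1 Threshold tests

We use a thresholded form of the amplified swap test (cf. [9]). On two groups of $k$ registers, let $X$ be the average of the $k$ swaps between corresponding registers. Let $\Pi_t$ project onto the eigenspaces of $X$ with eigenvalue at most $t$.

On $v=\psi_i^{\otimes k}\otimes\psi_j^{\otimes k}$, the observable $X$ is an average of $k$ independent signs with mean $F_{ij}$. Hoeffding's inequality gives
$$\|\Pi_tv\|\le e^{-k\eta^2/4}\ \text{ if }F_{ij}\ge t+\eta,\qquad \|v-\Pi_tv\|\le e^{-k\eta^2/4}\ \text{ if }F_{ij}\le t-\eta.\tag{1}$$

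### 2.2 Fixed-point search

For a unit vector $\chi$, let $R_\chi=\mathbb 1+(e^{\mathrm i\pi/3}-1)|\chi\rangle\langle\chi|$.

**Lemma 2.1** (Grover [11])**.** If $U$ is unitary and $|\langle\psi|U|\phi\rangle|^2=1-\xi$, then $|\langle\psi|UR_\phi U^\dagger R_\psi U|\phi\rangle|^2=1-\xi^3$.

### 2.3 Functions of random phases

Let $\theta=(\theta_1,\dots,\theta_n)$, where the $\theta_a$ are independent and uniform in $[0,2\pi]^D$. Write $\mathbb E_a$ for averaging over $\theta_a$ alone.

A square-integrable function $v(\theta)$, scalar or vector valued, has a Fourier expansion with frequencies $(x_1,\dots,x_n)\in(\mathbb Z^D)^n$. For $U\subseteq[n]$, let $v_U$ collect the terms with $\{a:x_a\ne0\}=U$. This is the Efron–Stein decomposition [10]. We say that $v$ has *degree at most $\kappa$* if $v_U=0$ whenever $|U|>\kappa$. In that case Parseval's identity gives
$$\sum_a\|v-\mathbb E_av\|_2^2=\sum_U|U|\,\|v_U\|_2^2\le\kappa\|v\|_2^2.\tag{2}$$

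**Lemma 2.2.** If a real function $f(\theta)$ is $\Lambda$-Lipschitz in the Euclidean metric, then $\Pr[f\ge\mathbb Ef+x]\le e^{-x^2/(4\pi\Lambda^2)}$ for $x>0$.

*Proof.* A $\Lambda'$-Lipschitz function of a standard Gaussian vector satisfies this bound with right side $e^{-x^2/(2\Lambda'^2)}$ [5, Theorem 5.6]. Write each phase as $2\pi\Phi(g)$, where $g$ is standard Gaussian with distribution function $\Phi$. This map is $\sqrt{2\pi}$-Lipschitz. ∎

## 3 An algorithm with small memory

In this section we set
$$\ell=\lceil2\log_2n\rceil,\qquad \eta=\frac{1-2\varepsilon}{2\ell},\qquad k=\left\lceil\frac{16\log n}{\eta^2}\right\rceil,$$
so both bounds in (1) are at most $n^{-4}$. We assume that $n$ exceeds a large absolute constant. For smaller $n$, it suffices to run $O((1-2\varepsilon)^{-2})$ swap tests on every pair.

### 3.1 Replacing copies by forgeries

The following unitary takes $k$ genuine copies from a batch while leaving the batch almost unchanged. It makes the replacements from another state $\phi$.

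**Lemma 3.1.** There are $K=O(k^2\log^2k)$ and a unitary $V$ on two groups of $k+K$ registers, the *cell* and the *batch*, such that the following hold for all states $\phi,\psi$.

1. If the batch is $\psi^{\otimes(k+K)}$, then after $V$ the first $k$ registers of the cell are exactly $\psi^{\otimes k}$.
2. If $|\langle\phi|\psi\rangle|^2\ge1/5$, then for some phase $\omega$,
$$\left\|V\big(\phi^{\otimes(k+K)}\otimes\psi^{\otimes(k+K)}\big)-\omega\,\big(\psi^{\otimes k}\otimes\phi^{\otimes K}\big)\otimes\psi^{\otimes(k+K)}\right\|\le\frac1{20}.$$

*Proof.* Suppose the fidelity is at least $1/5$. Iterate Lemma 2.1 $j$ times, starting from the identity. This gives a fixed word of length $3^j-1$ in $R_\phi^{\pm1},R_\psi^{\pm1}$ that maps $\phi$ to a state of infidelity at most $(4/5)^{3^j}$ with $\psi$. Apply this word to each of the first $k$ registers of the cell. For a suitable $3^j=O(\log k)$, the result is within $1/40$ of $\omega\psi^{\otimes k}$.

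As in [13], we implement $R_\chi^{\pm1}$ by $\mathbb 1+(e^{\pm\mathrm i\pi/3}-1)\Pi_{\rm sym}$. Here $\Pi_{\rm sym}$ projects onto the symmetric subspace of the target register and $K$ copies of $\chi$. We use the last $K$ registers of the cell for $\chi=\phi$, and those of the batch for $\chi=\psi$.

This implementation is exact on $\chi$. For $w\perp\chi$ we have $\|\Pi_{\rm sym}(w\otimes\chi^{\otimes K})\|=\|w\|/\sqrt{K+1}$. The $O(k\log k)$ replacements therefore cause total error $O(k\log k/\sqrt K)$, which is at most $1/40$ for suitable $K$.

Finally, $V$ swaps the first $k$ registers of the cell with the first $k$ of the batch. The latter have not been touched, which gives the first claim. The swap fixes the target vector in the second claim, so that claim also holds. ∎

### 3.2 Isolating one pair

A threshold test disturbs a pair whose fidelity is near the threshold. We avoid such pairs by random subsampling, in the spirit of Valiant and Vazirani [20].

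Let $I,J\subseteq[n]$. Call the triple $(t,I,J)$ *empty* if $F_{ij}\ge t+\eta$ throughout $I\times J$. Say that it *isolates* $(a,b)\in I\times J$ if $F_{ab}\le t-\eta$ and $F_{ij}\ge t+\eta$ for every other $(i,j)\in I\times J$.

We draw a triple as follows. Choose $h$ uniformly from $\{0,\dots,\ell-1\}$ and set $t=\varepsilon+(2h+1)\eta$. Choose $p_1,p_2$ uniformly from $\{2^{-1},\dots,2^{-\ell-6}\}$. Put each index in $I$ with probability $p_1$ and in $J$ with probability $p_2$. All choices are independent.

**Lemma 3.2.** On a yes instance the triple is always empty. On a no instance it isolates some pair with probability $\Omega(\ell^{-3})$.

*Proof.* The first claim holds because $t+\eta\le1-\varepsilon$.

For a no instance, let $E_h=\{(i,j):F_{ij}\le\varepsilon+2h\eta\}$. Since $|E_0|\ge1$ and $|E_\ell|\le n^2\le2^\ell$, some $h<\ell$ has $|E_{h+1}|\le2|E_h|$. Condition on drawing this $h$.

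Put $w=|E_{h+1}|$. Let $d_a$ and $d'_b$ count the pairs of $E_{h+1}$ with first entry $a$ and with second entry $b$, respectively. Then
$$\sum_{(a,b)\in E_{h+1}}d_ad'_b\le\sum_ad_a\sum_bd'_b=w^2.$$
Hence at least $w/4$ pairs $(a,b)\in E_h$ satisfy $d_ad'_b\le4w$.

Fix such a pair. With probability $(\ell+6)^{-2}$ we draw
$$p_1\in\left(\frac{d_a}{64w},\frac{d_a}{32w}\right],\qquad p_2\in\left(\frac1{16d_a},\frac1{8d_a}\right].$$
Given these rates and given $(a,b)\in I\times J$, the expected number of other pairs of $E_{h+1}$ in $I\times J$ is at most $p_2d_a+p_1d'_b+p_1p_2w<1/2$. So at these rates, $(a,b)$ is isolated with probability at least $p_1p_2/2\ge1/(2048w)$.

Different pairs give disjoint events. The total probability is thus at least $1/(8192\,\ell(\ell+6)^2)$. ∎

### 3.3 The accumulation test

Partition $[n]$ into $B$ blocks of size at most $N=\lceil n/B\rceil$. Set $r=\lceil\sqrt N\rceil$ and $\alpha=\pi/(2r)$. Each block is assigned one of the input states as its *anchor*.

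We add a flag qubit to each cell. A cell is *blank* if it is in the state $\phi^{\otimes(k+K)}\otimes|0\rangle$, where $\phi$ is the anchor of its block. We first describe the test with one cell per index, and then explain how it is stored.

> **Algorithm 1: Accumulation test.**
>
> **Input:** A triple $(t,I,J)$ and an anchor for each block.
>
> **Output:** `accept` or `reject`.
>
> **Procedure:**
> 1. Give each $i\in I$ a blank cell and an occupation qubit $e_i=|0\rangle$.
> 2. Repeat the following for $r$ rounds.
>    - **Load.** For each $i\in I$, request a batch $\psi_i^{\otimes(k+K)}$. Apply the unitary $\cos\alpha\,\mathbb 1+\sin\alpha\,G$ to $e_i$, cell $i$, and the batch, where $G=|1\rangle\langle0|\otimes V-|0\rangle\langle1|\otimes V^\dagger$. Discard the batch.
>    - **Compare.** For each $j\in J$, request $\psi_j^{\otimes k}$. For each $i\in I$, flip the flag of cell $i$, controlled on $e_i=1$ and on $\Pi_t$ acting on these copies and the first $k$ registers of the cell. After the last $i$, discard the copies.
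>    - **Reset.** For each $i\in I$, apply a CNOT from $e_i$ to the flag and measure the flag. On outcome $1$, replace the cell by a new blank one and set $e_i$ to $|0\rangle$.
> 3. Measure all $e_i$. Return `reject` if some outcome is $1$, and `accept` otherwise.

**Sparse storage.** Let $L=O(\log n)$ be the least positive integer with $3^{L-1}/(L-1)!\le n^{-9}$. For each block we store only $L$ *slots*, each the size of a cell. We also store a system with basis $|Y\rangle$, where $Y$ ranges over subsets of the block of size at most $L$. The set $Y$ lists the indices with $e_i=1$, and their cells fill the first $|Y|$ slots in increasing order. Initially $Y=\emptyset$ and all slots are blank.

A load, comparison, or reset for index $i$ is executed as follows, coherently in $Y$. If $i\notin Y$ and $|Y|=L$, do nothing (a reset reports outcome $0$). Otherwise:

1. Rewrite $Y$ as the pair $(e_i,Y\setminus\{i\})$.
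2. Take out the slot of $i$ if $e_i=1$, and the last slot if $e_i=0$, keeping the other slots in order.
3. Apply the operation to $e_i$ and this slot.
4. Apply the inverse of the unitary rearrangement in steps 1 and 2.

From now on, Algorithm 1 means this implementation.

**Lemma 3.3.** If the triple is empty, Algorithm 1 rejects with probability at most $144/n^2$. If the triple isolates $(a,b)$ and $\psi_a$ has fidelity at least $1/5$ with its anchor, Algorithm 1 rejects with probability at least $1/2$.

*Proof.* Keep all discarded systems and measurement outcomes in an environment, so that every operation is an isometry.

*The ideal execution.* We compare with an execution that has one cell per index and differs in two further ways.

First, a comparison flips the flag exactly when $e_i=1$ and $(i,j)$ is the isolated pair. It acts trivially on everything else.

Second, in the isolated case, the load for $a$ is the exact rotation by $\alpha$ from
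$$x_0=|0\rangle\otimes\phi^{\otimes(k+K)}\otimes\psi_a^{\otimes(k+K)}\quad\text{towards}\quad x_1=\omega|1\rangle\otimes\big(\psi_a^{\otimes k}\otimes\phi^{\otimes K}\big)\otimes\psi_a^{\otimes(k+K)}.$$

In the ideal execution, different indices evolve independently. Consider an index $i\ne a$, or any index in the empty case. It starts each round unoccupied and blank, becomes occupied with probability $\sin^2\alpha$, and is cleared by the reset.

For $a$, the discarded batch is the same in $x_0$ and $x_1$. After the comparisons its flag equals $e_a$, so its reset outcome is always $0$. Thus $a$ never becomes entangled with the environment, and after $r$ rounds it has rotated by $\pi/2$. The ideal execution therefore accepts with certainty in the empty case and rejects with certainty in the isolated case.

At all times, unoccupied cells are exactly blank. By Lemma 3.1, an occupied cell $i$ begins with exactly $\psi_i^{\otimes k}$. Since $N\sin^2\alpha<3$, a given block has at least $L-1$ occupied cells other than $a$ with probability at most $3^{L-1}/(L-1)!\le n^{-9}$. Hence every ideal state splits as $x=x'+x''$, where $x'$ is the component with fewer than $L$ occupied cells in each block, and $\|x''\|\le n^{-4}$.

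*Comparison with the real execution.* On states whose unoccupied cells are blank, let $\mathcal E$ be the map to sparse storage. It lists the occupied cells in order and pads with blanks. It sends components with more than $L$ occupied cells in a block to zero. Thus $\mathcal E$ is a contraction, and it maps the ideal initial state to the real one.

Let $O$ be a real operation for index $i$, let $O_0$ be its ideal version, and let $x$ be the ideal state before it. After the rearrangement in steps 1 and 2, the state $\mathcal Ex'$ contains $e_i$ and cell $i$ exactly as in $x'$. The other cells are encoded by a map that does not depend on $e_i$. So $\|O\mathcal Ex'-\mathcal EO_0x'\|$ is bounded by the error that the operation makes on $x'$ without sparse storage. This error is:

- at most $2n^{-4}$ for a comparison, by (1);
- at most $(\sin\alpha)/20$ for a load of $a$, since $Gx_0-x_1$ and $Gx_1+x_0$ are orthogonal and each has norm at most $1/20$;
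- zero for every other operation.

The component $x''$ adds at most $2n^{-4}$ per operation. There are at most $3n^3$ operations, of which $r$ are loads of $a$.

By the triangle inequality, the real final state is within $12/n$ of the encoded ideal state in the empty case. In the isolated case it is within $12/n+\pi/40$. The probability of the wrong answer is at most the square of this distance. ∎

### 3.4 The full protocol

It remains to find suitable anchors. Write $\bar F_i=\frac1n\sum_jF_{ij}$, and take indices modulo $n$.

> **Algorithm 2: Small-memory protocol for $\mathrm{QSI}_n^\varepsilon$.**
>
> **Input:** Copies of $\psi_1,\dots,\psi_n$, and parameters $\varepsilon$ and $B$.
>
> **Output:** `accept` or `reject`.
>
> **Procedure** ($C$ is a sufficiently large absolute constant):
> 1. Repeat $C\ell$ times: draw $z\in[n]$ uniformly and run a swap test on $(i,i+z)$ for every $i$. Record its outcome for $i$ as $+1$ if symmetric and $-1$ otherwise. If the average for some $i$ is below $9/20$, return `reject`.
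> 2. Repeat $C\ell^3$ times: draw a triple as in Section 3.2 and an independent uniform $z\in[n]$. Give block $\beta\in[B]$ the anchor $\psi_{\beta+z}$ and run Algorithm 1. If it rejects, return `reject`.
> 3. Return `accept`.

By Hoeffding's inequality and a union bound, with probability at least $9/10$ every average in Step 1 differs from $\bar F_i$ by less than $1/20$.

**Theorem 3.4** (Soundness)**.** Algorithm 2 rejects every no instance with probability at least $2/3$.

*Proof.* If some $\bar F_i<2/5$, Step 1 rejects with probability at least $9/10$. Otherwise every state has fidelity at least $1/5$ with at least a quarter of the inputs. The anchor of each block is uniform and independent of the triple. By Lemmas 3.2 and 3.3, each repetition of Step 2 rejects with probability $\Omega(\ell^{-3})$. The claim follows for large $C$. ∎

**Theorem 3.5** (Completeness)**.** Algorithm 2 accepts every yes instance with probability at least $2/3$.

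*Proof.* Every $\bar F_i$ exceeds $1/2$, so Step 1 rejects with probability at most $1/10$. Every triple is empty, so Step 2 rejects with probability at most $144C\ell^3/n^2\le1/10$. ∎

**Complexity of Algorithm 2.** The memory holds $BL$ slots, one batch, and $O(BL\log n)$ further qubits. This is $O(BL(k+K))$ registers.

Flags are raised only on occupied cells. Each reset with outcome $1$ therefore removes an element from $Y$, so a block needs at most $L$ new blanks per round. Each index supplies the anchor of at most one block. The algorithm thus uses $O(\ell^3rL(k+K))$ copies of each state, where $r=O(\sqrt{n/B})$.

A majority vote over $O(\log(2/\delta))$ sequential executions proves Theorem 1.3.

## 4 Sample complexity lower bound

Fix $\varepsilon\in(9/25,1/2)$. Throughout this section, $n$ is sufficiently large in terms of $\varepsilon$, and $d\ge n^{13}$. Set
$$D=d-1,\qquad \kappa=\left\lceil\frac{150(S+1)\log(2n)}{\log D}\right\rceil.$$
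For $\vartheta\in\mathbb R^D$, define
$$\psi(\vartheta)=\frac2{\sqrt5}|0\rangle+\frac1{\sqrt{5D}}\sum_{j=1}^De^{\mathrm i\vartheta_j}|j\rangle,\qquad Z=2|0\rangle\langle0|-\mathbb 1.$$
The unitary $Z$ adds $\pi$ to every phase. For uniform $\vartheta$, the distribution of the pair $(\psi(\vartheta),Z\psi(\vartheta))$ is therefore unchanged when its entries are exchanged.

**Problem 1.** Draw $\theta$ as in Section 2.3. Distinguish the following two cases.

- **Null case:** $\psi_i=\psi(\theta_i)$ for all $i$.
- **Planted case:** the same, except that $\psi_b=Z\psi(\theta_a)$ for an unknown pair $a<b$.

Let $P_0$ and $P_{ab}$ be the corresponding acceptance probabilities of an algorithm.

**Lemma 4.1.** If the algorithm solves $\mathrm{QSI}_n^\varepsilon$ with error $1/3$, then $P_0-P_{ab}\ge1/4$ for every pair.

*Proof.* A planted pair has overlap $3/5$ and fidelity $9/25<\varepsilon$. Hence $P_{ab}\le1/3$.

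In the null case, $\langle\psi_i|\psi_j\rangle=(4+X_{ij})/5$ for $i\ne j$, where $\mathbb E|X_{ij}|^2=1/D$. We obtain a yes instance whenever every $|X_{ij}|$ is at most $c=4-5\sqrt{1-\varepsilon}>0$. By Markov's inequality this fails with probability at most $n^2/(c^2D)=o(1)$. Hence $P_0\ge2/3-o(1)$. ∎

Until Theorem 4.6, fix an algorithm with $S$ qubits of memory that makes exactly $T\le n^{3/2}$ requests. In the null case, let $\sigma_\tau(\theta)$ be its subnormalized memory state after transcript $\tau$. The probability of $\tau$ is $p_\tau(\theta)=\operatorname{tr}\sigma_\tau(\theta)$.

### 4.1 Forms in few copies

Let $\Psi_R(\theta)=\bigotimes_{a=1}^n\psi(\theta_a)^{\otimes R}$. Call a matrix-valued function $A$ an *$(R,w)$-form* if
$$A(\theta)=\big(\mathbb 1\otimes\langle\Psi_R(\theta)|\big)\,\hat A\,\big(\mathbb 1\otimes|\Psi_R(\theta)\rangle\big)$$
for a fixed operator $\hat A$ with $\|\hat A\|\le w$. For example, consider any test on the memory that uses at most $R$ further copies of each state. Its acceptance operator on the memory is an $(R,1)$-form with $0\le\hat A\le\mathbb 1$.

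We use the following facts.

- An $(R,w)$-form satisfies $\|A(\theta)\|\le w$, and its entries are scalar $(R,w)$-forms.
- If $A$ is an $(R,w)$-form, so is $\mathbb E_aA$. To see this, replace $\hat A$ by its averaged partial expectation on the copies of state $a$.
- The sum of an $(R,w)$-form and an $(R,w')$-form is an $(R,w+w')$-form.
- The product of an $(R,w)$-form and an $(R',w')$-form is an $(R+R',ww')$-form. Here the two factors act on separate copies.

**Lemma 4.2.** Every scalar $(R,w)$-form $g$ satisfies $\|g_U\|_2\le w\,(2RD^{-1/4})^{|U|}$ for all $U\subseteq[n]$.

*Proof.* The function $g$ is a trigonometric polynomial. For $\mathbf j\in[D]^U$, let $\partial_{\mathbf j}=\prod_{a\in U}\partial/\partial\theta_{a,j_a}$. Every frequency of $g_U$ has $\prod_{a\in U}|x_a|^2\ge1$. By Parseval's identity,
$$\|g_U\|_2^2\le\mathbb E\sum_{\mathbf j}|\partial_{\mathbf j}g|^2.$$
We bound the sum for each fixed $\theta$.

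Let $C_a$ be the matrix whose $j$th column is $\partial\psi(\theta_a)^{\otimes R}/\partial\theta_{a,j}$. It is a sum of $R$ matrices, each equal to $(5D)^{-1/2}$ times an isometry. Thus $\|C_a\|\le R/\sqrt D$. For $W\subseteq U$, let $C_W$ be the tensor product with factor $C_a$ for $a\in W$ and factor $\psi(\theta_a)^{\otimes R}$ for $a\in[n]\setminus W$.

Each derivative falls on either the bra or the ket. The array $(\partial_{\mathbf j}g)_{\mathbf j}$ is therefore the sum, over $W\subseteq U$, of the arrays of entries of $C_W^\dagger\,\hat g\,C_{U\setminus W}$.

This matrix has size $D^{|W|}\times D^{|U|-|W|}$, so its rank is at most $D^{|U|/2}$. Its operator norm is at most $w(R/\sqrt D)^{|U|}$. Its Frobenius norm is therefore at most $w(RD^{-1/4})^{|U|}$. Summing over the $2^{|U|}$ sets $W$ gives the claim. ∎

### 4.2 The effect of resampling one state

The next lemma is the only place where the size of the memory enters. Each $A_a$ may depend on all $n$ states, so the lemma also covers information about one state that can be decoded only with copies of the others.

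**Lemma 4.3.** Let $A_1,\dots,A_n$ be Hermitian $(T,1)$-forms acting on $S$ qubits, and let $H=\sum_a(A_a-\mathbb E_aA_a)$. Then $\mathbb E\|H(\theta)\|\le9\sqrt{n\kappa}$.

*Proof.* The function $H$ is a $(T,2n)$-form, so the claim is immediate if $\kappa\ge n$. Assume $\kappa<n$. We regard $H$ as a multiplication operator on square-integrable functions with values in $\mathbb C^{2^S}$. Let $P$ be the projector onto functions of degree at most $\kappa$.

*Step 1: $H$ is small on low degrees.* Put $W_a=A_a-\mathbb E_aA_a$. Since $\mathbb E_aW_a=0$, we have $\langle\mathbb E_av,W_a\mathbb E_av\rangle=0$ for every $v$. As $\|W_a\|\le2$, it follows that
$$|\langle v,W_av\rangle|\le4\|v\|_2\,\|v-\mathbb E_av\|_2.$$
Sum over $a$, and apply Cauchy–Schwarz and (2). Since $H$ is Hermitian, we obtain
$$\|PHP\|\le\beta:=4\sqrt{n\kappa}.\tag{3}$$

*Step 2: powers of $H$ have nearly low degree.* Let $h=S+1$ and $\zeta=4nh^2T^2/\sqrt D$. The assumption $\kappa<n$ gives $h\le(n\log D)/2$. Using $T\le n^{3/2}$ and $n^{13}\le D+1$, we get
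$$\zeta\le\frac{n^6\log^2D}{\sqrt D}\le2D^{-1/26}\log^2D\le D^{-1/30}\le\frac12.$$
By the definition of $\kappa$, this implies $\zeta^\kappa\le(2n)^{-5h}$.

For a basis vector $\mu$ of the memory and $0\le l\le h$, let $v_l(\theta)=H(\theta)^l\mu$. Each of its $2^S$ coordinates is a scalar $(lT,(2n)^l)$-form. There are at most $n^j$ sets of size $j$, so Lemma 4.2 gives
$$\|v_l-Pv_l\|_2^2\le2^S(2n)^{2h}\sum_{j>\kappa}\zeta^j\le(2n)^{3h}\zeta^\kappa\le(2n)^{-2}.\tag{4}$$

*Step 3: a moment bound.* From (3), (4), and $\|H\|\le2n$, we have $\|Pv_{l+1}\|_2\le\beta\|Pv_l\|_2+1$. Induction gives $\|Pv_h\|_2\le(\beta+1)^h$, and hence $\|v_h\|_2\le(\beta+2)^h$. Summing over $\mu$,
$$\mathbb E\|H\|^{2h}\le\mathbb E\operatorname{tr}H^{2h}\le2^S(\beta+2)^{2h}.$$
Jensen's inequality now gives $\mathbb E\|H\|\le\sqrt2(\beta+2)\le9\sqrt{n\kappa}$. ∎

The transcript is correlated with $\theta$ and may be much longer than $S$. Concentration of measure shows that the bound survives when the forms depend on the transcript.

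**Lemma 4.4.** Fix $t\le T$. For each transcript $\tau$ of $t$ steps, let $H_\tau$ be as in Lemma 4.3. Then
$$\mathbb E\sum_\tau p_\tau(\theta)\,\|H_\tau(\theta)\|\le11\sqrt{n\kappa}.$$

*Proof.* Since $H_\tau$ is a $(T,2n)$-form,
$$\|H_\tau(\theta)-H_\tau(\theta')\|\le4n\|\Psi_T(\theta)-\Psi_T(\theta')\|\le\frac{4nT}{\sqrt{5D}}\sum_a|\theta_a-\theta'_a|\le\frac{2n^3}{\sqrt D}|\theta-\theta'|.$$
By Lemmas 2.2 and 4.3, for each fixed $\tau$ the set of $\theta$ with $\|H_\tau(\theta)\|>10\sqrt{n\kappa}$ has measure at most $e^{-D/(16\pi n^5)}$.

The algorithm can be simulated from $\Psi_T(\theta)$. Hence $p_\tau(\theta)=\langle\Psi_T|M_\tau|\Psi_T\rangle\le\operatorname{tr}M_\tau$ for a POVM $\{M_\tau\}$ with $\sum_\tau\operatorname{tr}M_\tau=d^{nT}$. The exceptional sets therefore contribute at most
$$2n\,d^{nT}e^{-D/(16\pi n^5)}\le2n\exp\left(n^{5/2}\log d-\frac{d-1}{16\pi n^5}\right)\le1.$$
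The remaining contribution is at most $10\sqrt{n\kappa}$. ∎

### 4.3 A hybrid argument

We choose the hybrids so that each one differs from its neighbour only after an initial segment of the null execution. The same memory states $\sigma_\tau$ then appear for every planted pair.

**Lemma 4.5.** There are Hermitian $(T,1)$-forms $A_{\tau,x}$ such that, with $H_\tau=\sum_{x=1}^n(A_{\tau,x}-\mathbb E_xA_{\tau,x})$,
$$\sum_{a<b}(P_{ab}-P_0)=\sum_{t=0}^{T-1}\ \sum_{|\tau|=t}\mathbb E\operatorname{tr}\big[\sigma_\tau(\theta)H_\tau(\theta)\big].$$

*Proof.* Fix a pair $\{a,b\}$. From the sequence of requested indices, delete all entries other than $a$ and $b$. Call the maximal constant stretches of what remains *runs*.

For $r\ge1$, define two experiments $G_r$ and $G'_r$. Both follow the null case until the first request of run $r+1$, or to the end if there is no such run. Both always serve indices outside $\{a,b\}$ as in the null case. Let $x$ be the index of run $r$, and let $y$ be the other element of the pair. Starting with the first request of run $r+1$:

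- $G_r$ serves $x$ with $\psi(\theta_x)$ and $y$ with $Z\psi(\theta_x)$.
- $G'_r$ draws one fresh uniform $\vartheta$, and serves $x$ with $\psi(\vartheta)$ and $y$ with $Z\psi(\vartheta)$. By symmetry, the roles of $x$ and $y$ here may be exchanged.

Let $g_r$ and $g'_r$ be the acceptance probabilities. Neither $\theta_a$ nor $\theta_b$ is used before the first run, so the same symmetry gives $g_1=P_{ab}$. There are at most $T$ runs, so $g_{T+1}=P_0$. Therefore
$$P_{ab}-P_0=\sum_{r=1}^T\big[(g_r-g'_r)-(g_{r+1}-g'_r)\big].\tag{5}$$

Say that $\tau$ *opens* a run if its next request $y=i(\tau)$ is the first request of that run. Let $x$ be the other element of the pair. Define two acceptance operators on the memory, for the remainder of the algorithm after $\tau$:

- $Q_{\tau,x}(\theta)$, when $x$ is served with $\psi(\theta_x)$ and $y$ with $Z\psi(\theta_x)$;
- $Q'_{\tau,x}(\theta)$, defined in the same way, except that $y$ is served with $\psi(\theta_y)$ until $x$ is next requested.

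Both continuations can be simulated from $\Psi_T(\theta)$. So both operators are $(T,1)$-forms whose defining operators lie between $0$ and $\mathbb 1$.

If $\tau$ opens run $r+1$, then $G_r$ continues according to $Q_{\tau,x}$, and $G'_r$ according to $\mathbb E_xQ_{\tau,x}$. If $\tau$ opens run $r$, then $G_{r+1}$ continues according to $Q'_{\tau,x}$, and $G'_r$ according to $\mathbb E_xQ'_{\tau,x}$. In both comparisons the execution up to $\tau$ is the null one. Executions that never open the relevant run contribute equally to the two experiments. Thus
$$g_r-g'_r=\sum_{\tau\text{ opens run }r+1}\mathbb E\operatorname{tr}\big[\sigma_\tau(Q_{\tau,x}-\mathbb E_xQ_{\tau,x})\big],$$
$$g_{r+1}-g'_r=\sum_{\tau\text{ opens run }r}\mathbb E\operatorname{tr}\big[\sigma_\tau(Q'_{\tau,x}-\mathbb E_xQ'_{\tau,x})\big].$$

A transcript $\tau$ and an index $x\ne i(\tau)$ determine the pair $\{i(\tau),x\}$. Set $A_{\tau,x}=-Q'_{\tau,x}$ if $\tau$ opens the first run of this pair, and $A_{\tau,x}=Q_{\tau,x}-Q'_{\tau,x}$ if it opens a later one. In all other cases, including $x=i(\tau)$, set $A_{\tau,x}=0$.

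A difference of two operators between $0$ and $\mathbb 1$ has norm at most $1$, so these are Hermitian $(T,1)$-forms. Summing (5) over all pairs proves the identity. ∎

**Theorem 4.6.** Fix $\varepsilon\in(9/25,1/2)$. Let $n$ be sufficiently large and $d\ge n^{13}$. Every algorithm with $S$ qubits of memory that solves $\mathrm{QSI}_n^\varepsilon$ with error $1/3$ makes
$$T\ge\frac{n^{3/2}}{100\sqrt\kappa}$$
requests, where $\kappa=\lceil150(S+1)\log(2n)/\log(d-1)\rceil$.

*Proof.* We may assume that $T\le n^{3/2}$ and, by adding dummy requests, that exactly $T$ requests are made. Since $|\operatorname{tr}[\sigma_\tau H_\tau]|\le p_\tau\|H_\tau\|$, Lemmas 4.1, 4.4, and 4.5 give
$$\frac14\binom n2\le11\,T\sqrt{n\kappa}.$$
Rearranging proves the claim. ∎

We always have $\kappa=O(S+1)$. For a memory of $s\ge1$ registers we also have $\kappa=O(s\log n)$. This proves both statements of Theorem 1.4.

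**Corollary 4.7.** Let $\varepsilon,n,d$ be as in Theorem 4.6. Consider a nearest-neighbour unitary circuit of depth $h$ on a line of qubits, followed by a computational-basis measurement and arbitrary classical processing. Its input consists of any number of ancillas $|0\rangle$ and $m$ copies of each state, with each copy inside a window of $w$ consecutive sites. The circuit and the layout may be random. If it solves $\mathrm{QSI}_n^\varepsilon$ with error $1/3$, then $m^2(h+w)=\Omega(n)$.

*Proof.* Simulate the circuit from left to right. For site $x$, load every remaining copy and ancilla that meets a site at or before $x+h$. Apply the gates in the backward light cone of $x$ that have not yet been applied. Then measure and discard site $x$. All stored qubits lie in $[x,x+h+w]$, so Theorem 4.6 applies with $S\le h+w+1$ and $T\le nm$. ∎

The random-matching protocol of [12] has this form with $h=O(1)$ and $w=O(\log d)$, once the two registers of each swap test are interleaved. For fixed $\varepsilon\in(9/25,1/2)$ and $d=n^{13}$, every circuit with these parameters needs $\Omega(\sqrt{n/\log n})$ copies of each state.
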